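\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\oo}{\mathbf{o}}

\begin{document}

\title{Potts model, tree metrics and an exchange argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kovtun's method finds part of a minimizer of a Potts energy with $k$ labels by solving $k$ minimum cut problems. Gridchyn and Kolmogorov showed that $\lceil 1+\log_2 k\rceil$ maxflow computations solve all of them. Their result rests on a theorem about energies with a tree metric and convex unary terms: projecting the minimizers onto an edge of the tree gives exactly the minimizers of the binary problem on that edge.

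We prove this theorem, for arbitrary weighted trees and with ties allowed, from one exchange inequality that is checked term by term. The argument uses no coarea formula, uncrossing of cuts, flow duality or perturbation. It also justifies the balanced splits behind the logarithmic bound, so the tree never has to be modified.
\end{abstract}

\section{Introduction}
The subject of this note is partial optimality for the Potts energy, a standard model in computer vision whose minimization is NP-hard~\cite{BVZ}. Kovtun~\cite{Kovtun} proposed to solve one binary problem for each of the $k$ labels; each solution marks a set of nodes that can safely receive that label.

Gridchyn and Kolmogorov~\cite{GK} brought the cost of this method down to $\lceil 1+\log_2 k\rceil$ maxflow computations. They merge the $k$ binary problems into one problem whose labels form a tree, and solve it by divide and conquer. Both steps depend on their main theorem \cite[Theorem~4]{GK}, which relates the problem on a tree to its restriction to a single edge.

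Our contribution is a simpler proof of that theorem and of the algorithmic results that follow from it. The proof in~\cite{GK} solves the binary problems on all edges of the tree and then makes the solutions consistent. We compare just two labelings: a minimizer $x$ on the tree and a minimizer $y$ of one binary problem. If they disagree, we take a group of nodes where the disagreement is largest. This group can either move one step towards $y$ in $x$, or switch sides in $y$. Suitably scaled, the two changes in cost have a non-positive sum, so both are zero. The two moves give the two parts of the theorem.

\paragraph{Other related work}
Minimum cuts were applied to location problems on trees by Picard and Ratliff~\cite{PR} and Kolen~\cite{Kolen}; see also Reidl and Wahlstr\"om~\cite{RW}. When the tree is a chain, the theorem is essentially the threshold theorem of Hochbaum~\cite{Hochbaum}; see also~\cite{Chambolle,DS}. The idea of shifting nodes that lie on the wrong side of a cut comes from that setting~\cite{Hochbaum}. Our inequality is modeled on an exchange property of $L^\natural$-convex functions~\cite{Murota}. When the tree is a star, the result is close to the later isolating cuts lemma~\cite{LP,AKT}. Section~\ref{sec:relation} compares these arguments with ours.

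\section{Preliminaries}\label{sec:prelim}
Fix a finite graph $(V,E)$ with weights $\lambda_{ij}\ge 0$ and a set $\calL$ of $k\ge 2$ labels. Write $[\cdot]$ for the indicator of a statement. A Potts energy is a function
\[
f(x)=\sum_{i\in V}f_i(x_i)+\sum_{\{i,j\}\in E}\lambda_{ij}[x_i\ne x_j],\qquad x\in\calL^V,
\]
with real unary terms $f_i$. Given $a\in\calL$, merge all other labels into one label $\bar a$ of cost $f_i(\bar a)=\min_{b\ne a}f_i(b)$, and let $f^a$ be the resulting Potts energy on $\{a,\bar a\}^V$. Kovtun~\cite{Kovtun} proved that if $y$ minimizes $f^a$, then some minimizer of $f$ takes the value $a$ wherever $y$ does. This fact serves only as motivation here. The task is to minimize all $k$ functions $f^a$.

Following~\cite{GK}, we pass to a problem on a tree. Let $T$ be a finite tree with positive edge lengths. Its vertices, which we also call labels, form a set $\calD$, and $d(a,b)$ is the length of the path between $a$ and $b$. Consider
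\begin{equation}\label{eq:g}
g(x)=\sum_{i\in V}g_i(x_i)+\sum_{\{i,j\}\in E}\lambda_{ij}\,d(x_i,x_j),\qquad x\in\calD^V.
\end{equation}

\begin{defn}
The \emph{slope} of $g_i:\calD\to\mathbb R$ from a label $a$ to an adjacent label $b$ is
\[
\partial g_i(a,b)=\frac{g_i(b)-g_i(a)}{d(a,b)}.
\]
The function $g_i$ is \emph{$T$-convex} if its slopes are non-decreasing along every simple path of $T$.
\end{defn}
It is enough to check paths $a,b,c$ with two edges. Clearing denominators in $\partial g_i(a,b)\le\partial g_i(b,c)$ gives $d(a,c)g_i(b)\le d(b,c)g_i(a)+d(a,b)g_i(c)$, which is the definition used in~\cite{GK}.

For the Potts energy, $T$ is the star with a new center $\oo$, leaves $\calL$ and unit lengths, and
\[
g_i(\oo)=0,\qquad g_i(a)=f_i(a)-f_i(\bar a)\quad(a\in\calL).
\]
With $\oo$ read as $\bar a$, the restriction of $g$ to $\{a,\oo\}^V$ equals $f^a$ up to a constant. Let $\ell_i$ minimize $f_i$, and let $w_i\ge0$ be the gap between the two smallest entries of $(f_i(a))_{a\in\calL}$. Then
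\begin{equation}\label{eq:gap}
g_i(\ell_i)=-w_i,\qquad g_i(a)\ge w_i\quad\text{for }a\in\calL-\{\ell_i\}.
\end{equation}
Hence $-g_i(a)\le g_i(b)$ for distinct leaves $a,b$, which says that $g_i$ is $T$-convex.

From now until Section~\ref{sec:details}, the tree $T$ and the $T$-convex terms $g_i$ are arbitrary. Here is the main theorem.

\begin{thm}[{\cite[Theorem 4]{GK}}]\label{th:main}
Fix an edge $\{a,b\}$ of $T$. For $x\in\calD^V$, obtain $x^{[ab]}$ by replacing each $x_i$ with the nearer of $a$ and $b$.
\begin{itemize}
\item[(a)] If $x$ minimizes $g$ over $\calD^V$, then $x^{[ab]}$ minimizes $g$ over $\{a,b\}^V$.
\item[(b)] Every minimizer of $g$ over $\{a,b\}^V$ equals $x^{[ab]}$ for some minimizer $x$ of $g$ over $\calD^V$.
\end{itemize}
\end{thm}

Section~\ref{sec:alg} describes the algorithm for minimizing $g$, and proves its correctness together with Theorem~\ref{th:main}. Section~\ref{sec:details} returns to the Potts energy. Section~\ref{sec:relation} discusses earlier proofs, and Section~\ref{sec:conclusions} concludes.

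\section{Minimization algorithm for general $T$}\label{sec:alg}
The algorithm is due to Felzenszwalb et al.~\cite{FPTZ} for unary terms that are multiples of a distance, and to~\cite{GK} for $T$-convex terms. It divides the tree in two and lets a minimum cut send each node to one of the parts. We allow the parts to share a label.

A \emph{split} of $T$ is a pair of subtrees $\calD_0,\calD_1$ with roots $r_0\in\calD_0$, $r_1\in\calD_1$, obtained in one of two ways.
\begin{itemize}
\item \emph{Edge split.} Delete an edge $\{r_0,r_1\}$ and take the two components.
\item \emph{Vertex split.} Divide the components of $T-r$ into two non-empty groups, add the label $r$ to both, and put $r_0=r_1=r$.
\end{itemize}
In both cases $\calD_0\cup\calD_1=\calD$. Let $\calN_s$ be the set of neighbors of $r_s$ outside $\calD_s$. A path can leave $\calD_s$ only by stepping from $r_s$ into $\calN_s$. Call $u\in\mathbb R^V$ \emph{admissible} if
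\begin{equation}\label{eq:u}
\partial g_i(p,r_1)\le u_i\le\partial g_i(r_0,q)\qquad\text{for all }i\in V,\ p\in\calN_1,\ q\in\calN_0.
\end{equation}
The binary problem associated with the split and with $u$ is to minimize
\begin{equation}\label{eq:h}
h(y)=\sum_{i\in V}u_iy_i+\sum_{\{i,j\}\in E}\lambda_{ij}[y_i\ne y_j],\qquad y\in\{0,1\}^V.
\end{equation}
This takes one maxflow computation: add to the graph an arc of capacity $\max(u_i,0)$ from the source to $i$ and an arc of capacity $\max(-u_i,0)$ from $i$ to the sink, and let $y_i=1$ on the sink side.

\begin{algorithm}[ht]
\caption{$\mathtt{SPLIT}(g)$}\label{alg}
\begin{algorithmic}[1]
\STATE if $T$ has a single label, return the constant labeling
\STATE choose a split of $T$ and an admissible vector $u$
\STATE find a minimizer $y$ of $h$, and put $V_s=\{i\in V\mid y_i=s\}$ for $s=0,1$
\STATE for $s=0,1$, define $g^s$ on $\calD_s^{V_s}$ by substituting $r_s$ in $g$ for all variables outside $V_s$
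\STATE return the labeling equal to $\mathtt{SPLIT}(g^0)$ on $V_0$ and to $\mathtt{SPLIT}(g^1)$ on $V_1$
\end{algorithmic}
\end{algorithm}

Up to a constant, $g^s$ has the form~\eqref{eq:g} on the subgraph induced by $V_s$: an edge from $i\in V_s$ to $j\notin V_s$ adds $\lambda_{ij}d(\cdot,r_s)$ to $g_i$. Convexity is preserved, since along a simple path the slopes of $d(\cdot,r_s)$ are $\pm1$, with every $-1$ before every $+1$.

\begin{thm}[{\cite[Theorem 5 and Section 3]{GK}}]\label{th:alg}
Algorithm~\ref{alg} returns a minimizer of $g$, whatever choices are made in lines 2 and 3.
\end{thm}

\paragraph{Selecting $u_i$}
An admissible vector always exists. For an edge split, both bounds in~\eqref{eq:u} equal $\partial g_i(r_0,r_1)$. For a vertex split, $p,r,q$ is a simple path, so by $T$-convexity no lower bound exceeds an upper bound.

\paragraph{Selecting the split}
Calls at the same depth of the recursion have disjoint node sets, so one maxflow computation on a subgraph of $(V,E)$ serves them all. The usual centroid argument keeps the depth small. If $T$ has $m\ge2$ edges, take a label $r$ such that each component of $T-r$ has at most $\lfloor(m+1)/2\rfloor\le 2m/3$ labels. Put components into the first group, largest first, until it holds at least $m/3$ labels. Both parts of this vertex split have at most $2m/3$ edges. If $m=1$, use the edge split. Altogether, $O(\log|\calD|)$ maxflow computations suffice.

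\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:alg}}\label{sec:proofs}
Fix a split and an admissible $u$. Say that $x\in\calD^V$ and $y\in\{0,1\}^V$ \emph{agree} if $x_i\in\calD_{y_i}$ for all $i$. Both theorems follow from the next statement.

\begin{thm}\label{th:agree}
Every minimizer of $g$ agrees with some minimizer of $h$, and every minimizer of $h$ agrees with some minimizer of $g$.
\end{thm}

\begin{proof}
Let $x$ and $y$ be minimizers of $g$ and $h$ that do not agree, so that
\[
\Phi(x,y)=\sum_{i\in V}d(x_i,\calD_{y_i})>0.
\]
We will find minimizers $x'$ of $g$ and $y'$ of $h$ such that both $\Phi(x',y)$ and $\Phi(x,y')$ are smaller than $\Phi(x,y)$. This suffices: hold either minimizer fixed, and choose the other one to make $\Phi$ as small as possible.

Take a largest term $d(c,\calD_s)$ of the sum. We may assume $s=0$, since exchanging the names $0,1$ and negating $u$ preserves~\eqref{eq:u} and changes $h$ by a constant. Let $c'$ be the neighbor of $c$ in the direction of $\calD_0$, and put
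\[
S=\{i\in V\mid x_i=c,\ y_i=0\}\ne\varnothing.
\]
Obtain $x'$ from $x$ by giving $S$ the label $c'$, and $y'$ from $y$ by giving $S$ the value $1$. Either change decreases $\Phi$, because $c'$ is closer to $\calD_0$ than $c$ is, and $c\in\calD_1$. We claim that
\begin{equation}\label{eq:exchange}
\frac{g(x')-g(x)}{d(c',c)}+\bigl(h(y')-h(y)\bigr)\le0.
\end{equation}
Both summands are non-negative, so~\eqref{eq:exchange} makes $x'$ and $y'$ minimizers, as required.

Only the nodes of $S$ and the edges with exactly one end in $S$ contribute to~\eqref{eq:exchange}. We check that no contribution is positive.

A node $i\in S$ contributes $u_i-\partial g_i(c',c)$. On the path from $r_0$ to $c$, the first slope of $g_i$ is at least $u_i$ by~\eqref{eq:u}. By $T$-convexity so is the last slope, which is $\partial g_i(c',c)$.

An edge $\{i,j\}$ with $i\in S$, $j\notin S$ contributes $\pm\lambda_{ij}$ to each of the two summands, so one minus sign is enough. If $y_j=1$, the second sign is minus. If $y_j=0$, then $x_j\ne c$, and by the choice of $c$ the label $x_j$ is no farther from $\calD_0$ than $c$. Hence $x_j$ lies on the same side of the edge $\{c',c\}$ as $c'$, and the first sign is minus.
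\end{proof}

\paragraph{Theorem~\ref{th:main}}
Use the edge split with $(r_0,r_1)=(a,b)$ and $u_i=\partial g_i(a,b)$, and identify $0,1$ with $a,b$. Then $g(y)=\sum_i g_i(a)+d(a,b)\,h(y)$ on $\{a,b\}^V$, and $x$ agrees with $y$ exactly when $x^{[ab]}=y$. Parts (a) and (b) are thus the two halves of Theorem~\ref{th:agree}. \qed

\paragraph{Theorem~\ref{th:alg}}
By Theorem~\ref{th:agree}, it is enough to minimize $g$ over the labelings that agree with the $y$ found in line 3. These are the pairs $x=(x^0,x^1)\in\calD_0^{V_0}\times\calD_1^{V_1}$. For such a pair and for $i\in V_0$, $j\in V_1$ we have
\[
d(x_i,x_j)=d(x_i,r_0)+d(r_0,r_1)+d(r_1,x_j).
\]
Therefore $g(x)=g^0(x^0)+g^1(x^1)+\mathrm{const}$, and induction on $|\calD|$ completes the proof. \qed

\section{Implementation details}\label{sec:details}
Now let $T$ be the star of Section~\ref{sec:prelim}, with $g$ built from a Potts energy.

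\begin{cor}[\cite{GK}]\label{cor:potts}
Minimizers of all the functions $f^a$, $a\in\calL$, can be found by $\lceil1+\log_2k\rceil$ maxflow computations, each on a subgraph of $(V,E)$ with a source and a sink added.
\end{cor}
\begin{proof}
Run Algorithm~\ref{alg} with vertex splits at $\oo$ that divide the leaves as evenly as possible, and with the edge split when one leaf remains. Each branch of the recursion has at most $\lceil\log_2k\rceil$ vertex splits and one edge split. The output $x$ minimizes $g$ by Theorem~\ref{th:alg}, so $x^{[a\oo]}$ minimizes $f^a$ by Theorem~\ref{th:main}(a).
\end{proof}

\paragraph{Parametric maxflow}
It is remarked in \cite[Remark~1]{GK} that one parametric maxflow computation can replace all the vertex splits. The exchange step gives an explicit form of this remark. Let $\calL=\{1,\dots,k\}$. For $t=1,\dots,k-1$ put
\[
\calD_0=\{\oo,1,\dots,t\},\qquad\calD_1=\{\oo,t+1,\dots,k\},\qquad
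u^t_i=\begin{cases}w_i&\text{if }\ell_i\le t,\\-w_i&\text{if }\ell_i>t.\end{cases}
\]
By~\eqref{eq:gap} we have $-g_i(a)\le u_i^t\le g_i(b)$ for $a\le t<b$, so $u^t$ is admissible. Let $y^t$ be any minimizer of the corresponding function~\eqref{eq:h}.

As $t$ grows, the capacities of source arcs do not decrease, those of sink arcs do not increase, and all others stay fixed. For such a sequence of $O(n)$ networks with $n$ nodes and $m$ arcs, the parametric algorithm of Gallo et al.~\cite{GGT} finds all the minimum cuts in total time $O(nm\log(n^2/m))$, the bound for one push-relabel computation. It applies here because at most $|V|+1$ of the vectors $u^t$ are distinct.

Let $x$ be a minimizer of $g$ that uses the label $\oo$ as often as possible. Then $x$ agrees with every $y^t$, since otherwise the minimizer $x'$ in the proof of Theorem~\ref{th:agree} would use $\oo$ more often. So $x_i=a\in\calL$ forces $y_i^t=[a>t]$ for all $t$, and therefore
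\[
x_i\in\{\oo,z_i\},\qquad\text{where }z_i=1+\sum_{t=1}^{k-1}y_i^t.
\]
It remains to minimize $g$ over $\prod_i\{\oo,z_i\}$. In the variables $y_i=[x_i\ne\oo]$, an edge costs $\lambda_{ij}[y_i\ne y_j]$ if $z_i=z_j$, and $\lambda_{ij}(y_i+y_j)$ otherwise. This problem has the form~\eqref{eq:h}, and one more maxflow computation solves it within the same time bound.

\section{Relation to earlier proofs}\label{sec:relation}
The proof in \cite[Section~3]{GK} has six ingredients:
\begin{enumerate}\itemsep0pt
\item a coarea formula that writes $g$ as a sum of binary energies, one for each edge of $T$;
\item the monotonicity of parametric minimum cuts, derived from submodularity;
\item a description, through orientations of $T$, of the families of binary labelings that come from a single labeling;
\item an induction over subtrees that repairs a family of minimum cuts, giving Theorem~\ref{th:main}(b);
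\item a perturbation that removes ties, giving Theorem~\ref{th:main}(a);
\item for vertex splits, the insertion of an edge of infinitesimal length, with new unary terms whose convexity has to be verified.
\end{enumerate}
Inequality~\eqref{eq:exchange} replaces all six. The reduction to the star, the recursion and the interval~\eqref{eq:u} are taken from~\cite{GK}. The earlier proof in~\cite{FPTZ} covers only unary terms given by distances, and relies on the results of~\cite{Kolen}.

\paragraph{Isolating cuts}
Li and Panigrahi~\cite{LP} and Abboud et al.~\cite{AKT} separate each of $k$ terminals from the others by a minimum cut, using $O(\log k)$ maxflow computations in total. Their lemma is a counterpart of Corollary~\ref{cor:potts}, and has a short proof by uncrossing. The parametric procedure above follows the same plan: cuts in the whole graph leave one candidate label per node, and a last cut decides. That lemma concerns only the star. It does not give Theorems~\ref{th:main} and~\ref{th:alg} for general trees.

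\paragraph{Discrete convexity}
An $L^\natural$-convex function $F$ on $\mathbb Z^V$ satisfies
\[
F(p-\chi_X)+F(q+\chi_X)\le F(p)+F(q),\qquad X=\arg\max_i\,(p_i-q_i),
\]
whenever the maximum is positive \cite[Chapter~7]{Murota}; here $\chi_X$ is the indicator vector of $X$. Analogues of $L^\natural$-convexity on trees were developed by Kolmogorov~\cite{KolTree} and Hirai~\cite{Hirai}. Inequality~\eqref{eq:exchange} borrows this pattern but uses none of the theory. It differs in comparing two functions on different domains, and in measuring the distance from $x_i$ to a whole subtree. This is what lets it handle unequal edge lengths and vertex splits without further work.

\section{Conclusions}\label{sec:conclusions}
Both parts of the theorem of Gridchyn and Kolmogorov, and the correctness of both kinds of split in their algorithm, follow from one exchange between two optimal labelings. The logarithmic and parametric bounds for Kovtun's method are short consequences. The discussion of $k$-submodular relaxations in~\cite{GK} and the conjecture there on extracting optimal flows are separate from these results, and we have not addressed them.

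\end{document}
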